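\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\oF}{\overline{\mathbf{F}}}
\newcommand{\oG}{\overline{\mathbf{G}}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\gK}{\widehat{\gamma}_{1,\mathbb{K}}}
\newcommand{\op}{o_{\mathbf{P}}}
\newcommand{\Op}{O_{\mathbf{P}}}
\newcommand{\tod}{\overset{\mathcal{D}}{\rightarrow}}
\newcommand{\hj}{\widehat{\jmath}}
\newcommand{\hl}{\widehat{\lambda}}

\begin{document}

\begin{center}
{\Large\textbf{Rate-optimal threshold selection from a limit theorem alone, with application to kernel estimation of the tail index under right-truncation}}
\end{center}
\begin{center}
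Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract}\medskip

\noindent We construct one rule for choosing the number $k$ of extremes in a real-valued estimator based on an i.i.d.\ sample. The rule is given neither the rate, the variance, the limit law nor the bias of the estimator. Suppose only that the estimator obeys the usual limit theorem for non-random $k$, with an atomless limit and with a rate and a bias that vary regularly with negative indices. Then the rule attains the oracle rate in probability and, at a higher setting of its single parameter, in mean square. If a centred limit theorem holds uniformly over a class, for $k$ up to a power of the sample size, the same rule is uniformly adaptive. The cost is a factor $\log\log n$ in sample size at the first setting and $\log n$ at the second. We apply this to the kernel estimator of \cite{BMNb} for the tail index $\gamma_1$ of a variable right-truncated by an asymptotically Pareto variable of index $\gamma_2$. Under a second-order condition with negative parameter, the oracle rate is attained for all $\gamma_1,\gamma_2$. For $\gamma_1<\gamma_2$, no estimator can avoid the two factors. For $\gamma_1>\gamma_2$, no intermediate $k$, even one chosen with hindsight, gives the kernel estimator a better rate.

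\section{\textbf{Introduction}}\label{sec1}

\noindent Let $\mathbf X$ and $\mathbf Y$ be independent positive random variables (rv's) with continuous distribution functions (df's) $\bF$ and $\mathbf G$, whose tails $\oF$ and $\oG$ vary regularly with indices $-1/\gamma_1<0$ and $-1/\gamma_2<0$. Under random right-truncation, a copy of $(\mathbf X,\mathbf Y)$ is recorded only if $\mathbf X\le\mathbf Y$, an event of probability $p$. Given their number $n$, the recorded pairs $(X_i,Y_i)$ are i.i.d. We work conditionally on $n$ and let $n\to\infty$. Write $X_{1:n}\le\dots\le X_{n:n}$ for the order statistics, and put
\[
r:=\gamma_1/\gamma_2,\qquad q:=\gamma_2/(\gamma_1+\gamma_2)=1/(1+r).
\]
The product-limit estimator of \cite{W85} is
\[
\bF_n(x):=\prod_{i:X_i>x}\exp\Big\{-\frac1{nC_n(X_i)}\Big\},\qquad C_n(x):=\frac1n\sum_{i=1}^n\mathbf 1(X_i\le x\le Y_i).
\]
Estimators of $\gamma_1$ were given by \cite{GS}, \cite{WW} and \cite{BMNa}. Following \cite{CDM}, \cite{BMNb} introduced a kernel estimator, which we take in the integral form used in their proof:
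\begin{equation}\label{kernel}
\gK(k):=\int_{X_{n-k:n}}^\infty\Psi\Big(\frac{\oF_n(x)}{\oF_n(X_{n-k:n})}\Big)\frac{dx}x,\qquad\Psi(s):=s\K(s).
\end{equation}
Here $\K:[0,1]\to[0,\infty)$ is non-increasing, has integral one and has a Lipschitz derivative. They obtain asymptotic normality for $\gamma_1<\gamma_2$ and a prescribed sequence $k$. In their simulations $k$ is selected by the heuristic of \cite{RT}, which needs no variance formula but is not covered by their theorem.

This gap is common in extreme value theory. A limit theorem for non-random $k$ is known for a great many estimators, while optimal data-driven choices are known for few. For complete data they are of two kinds. \cite{HW}, \cite{DK} and \cite{DHPV} attain the rate of the best non-random $k$, called the oracle rate, at each fixed df of a second-order model. \cite{CK} and \cite{BT} obtain bounds that are uniform over classes of df's, and show that adaptation then costs a factor $\log\log n$ in sample size. \cite{LST} weaken the assumptions at a further power of $\log\log n$. See \cite{BD} for a recent review. Each of these results concerns a particular estimator whose stochastic error is known to be of order $k^{-1/2}$. The proofs use strong approximations, moment expansions or concentration inequalities derived for that estimator. For \eqref{kernel}, even the order of the stochastic error and the type of the limit law depend on the unknown ratio $r$.

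Our main result is that none of this information is needed: \emph{the one-dimensional limit theorem suffices, and a single rule gives both kinds of guarantee}. We know of no published rule with both guarantees, even for Hill's estimator.

We now define the rule. Let $T_{m,k}$, $1\le k<m$, be estimators of a real parameter $\theta$ based on $m$ observations, and put $T_{m,k}:=0$ for other values of $k$. We have $n$ i.i.d.\ observations. The only parameter is a power of two, $h=2^L$, depending on $n$, such that
\begin{equation}\label{h}
h\ge10\log\log n,\qquad\log h=o(\log n).
\end{equation}
The $\alpha$-quantile of $u$ numbers is the $\lceil\alpha u\rceil$th smallest, and the median corresponds to $\alpha=1/2$.\medskip

\noindent\emph{Step 1: blocks.} For each level $l=1,\dots,L$, cut the sample into $2^l$ pairs of disjoint blocks of size $m_l:=\lfloor n/2^{l+1}\rfloor$. For an integer $j$, let $T^{(i)}_{lj}$ and $\widetilde T^{(i)}_{lj}$ be the values of $T_{m_l,2^j}$ on the two blocks of the $i$th pair. Put
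\[
c_{lj}:=\operatorname{median}_iT^{(i)}_{lj},\qquad s_{lj}:=\operatorname{median}_i|T^{(i)}_{lj}-\widetilde T^{(i)}_{lj}|.
\]

\noindent\emph{Step 2: calibration.} Put
\[
\hl:=2\,\frac{0.9\text{-quantile of }|T^{(i)}_{LL}-c_{L,2L}|,\ i\le h}{0.1\text{-quantile of }|T^{(i)}_{LL}-\widetilde T^{(i)}_{LL}|,\ i\le h},
\]
with $\hl:=1$ if the denominator vanishes.\medskip

\noindent\emph{Step 3: search.} For $l=L,L-1,\dots,1$ in turn, let $\hj_l$ be the largest integer in the window $W_l$ such that
\begin{equation}\label{test}
|c_{lj'}-c_{lj}|\le3\hl s_{lj}\quad\text{for all }j,j'\in W_l\text{ with }j<j'\le\hj_l.
\end{equation}
The windows are the sets of integers $W_L:=[L,\log_2n]$ and, for $l<L$, $W_l:=[\hj_{l+1}-l,\hj_{l+1}+l]$. The selected number of extremes is $\widehat k:=2^{\hj_1}$.\medskip

\noindent\emph{Step 4: intervals.} Put $w_l:=\min\{s_{lj}:j\in W_l,\ j<\hj_l\}$ and $\widehat b:=\log(s_{LL}/w_L)/\log n$, where $\widehat b=\infty$ if $w_L=0<s_{LL}$. Let $I_l$ be the closed interval with centre $c_{l\hj_l}$ and radius $12\hl(1+1/\widehat b)w_l$. If the radius is infinite or undefined, $I_l:=\mathbb R$.\medskip

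\noindent\emph{Step 5: output.} Take the smallest $l$ for which $I_l\cap\dots\cap I_L$ is non-empty, and the point of this set nearest to $T_{n,\widehat k}$. Its projection on $[-n,n]$ is the estimator $\widehat\theta_n$.\medskip

A median over $2^l$ blocks turns a probability of $3/4$, which a limit theorem can supply, into $1-e^{-2^l/8}$. At level $L$ this pays for a search over all dyadic values of $k$. Each later level doubles the block size and searches only $2l+1$ values. The error probabilities are therefore summable, and the factor $h$ lost in sample size is recovered.

Several ingredients are borrowed. The comparisons \eqref{test} are those of \cite{L90}, and medians over blocks go back to \cite{NY}. Intersecting intervals of different confidence levels is the device of \cite{DLLO}. Subsamples were used to choose $k$ by \cite{H90}, and to deal with unknown rates by \cite{BPR} and \cite{KBW}. \cite{CCK} calibrate Lepski's method by the bootstrap, using Gaussian approximations of suprema. \cite{BR} prove that a rule without noise level is optimal on average in a Gaussian sequence model.

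Section \ref{sec2} contains the general theorem. Section \ref{sec3} applies it to \eqref{kernel} and gives matching lower bounds. The proofs are in Section \ref{sec4}, and two lemmas are left to the Appendix.

\section{\textbf{Main results}}\label{sec2}

\noindent Let $Z$ be an rv without atoms, and let $\sigma$ be a positive function, regularly varying at infinity with index $-a<0$. We consider two forms of a limit theorem. In both, $k$ is a non-random integer sequence.\medskip

\noindent$[\mathbb L1]$ The law of the observations is fixed. There is a function $B$ of constant sign, with $|B|$ regularly varying of index $-b<0$, such that
\[
\frac{T_{n,k}-\theta-B(n/k)}{\sigma(k)}\tod Z
\]
whenever $k\to\infty$, $k/n\to0$ and $B(n/k)=O(\sigma(k))$.\medskip

\noindent$[\mathbb L2]$ The law of the observations may depend on $n$, with $\theta$ bounded, and $n$ may be restricted to a subsequence. There are $\epsilon>0$ and numbers $\kappa_n\in[n^\epsilon,m_L]$ such that
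\[
\frac{T_{m_L,k}-\theta}{\sigma(k)}\tod Z
\]
whenever $k\to\infty$ and $k/\kappa_n\to0$.\medskip

Condition $[\mathbb L1]$ is the customary statement of asymptotic normality, with a general rate and limit law. Condition $[\mathbb L2]$ imposes no form on the bias, and yields uniform bounds when applied to sequences of laws from a class. Neither condition involves moments, joint laws for several $k$, or a speed of convergence.

Passing to asymptotically equivalent functions, we take $\sigma$ and $|B|$ to be continuous decreasing bijections of $(0,\infty)$. Under $[\mathbb L1]$, define $k^*(t)$ and the \emph{oracle rate} $\varrho(t)$ by
\[
\varrho(t):=\sigma(k^*(t))=|B(t/k^*(t))|.
\]
We have $\max\{\sigma(k),|B(n/k)|\}\ge\varrho(n)$ for all $k$. As $Z$ has no atom, no sequence covered by $[\mathbb L1]$ has an error $\op(\varrho(n))$. In what follows, $C$ denotes constants that may depend on the problem but not on $n$.

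\begin{theorem}\label{T1}
Let $h$ satisfy \eqref{h}.

\noindent{\rm(i)} Under $[\mathbb L1]$, for all large $n$ and all $1\le x\le h$,
\begin{equation}\label{dev}
\bP\big(|\widehat\theta_n-\theta|>C\varrho(n/x)\big)\le Ce^{-x/100}.
\end{equation}
In particular $\widehat\theta_n-\theta=\Op(\varrho(n))$. If $h\ge200(1+a)\log n$, then also
\[
\bE(\widehat\theta_n-\theta)^2=O(\varrho(n)^2).
\]
For every $h$ satisfying \eqref{h}, we further have $\log(\widehat k/k^*(n))=\Op(1)$ and $T_{n,\widehat k}-\theta=\Op(\varrho(n))$. If $l=l_n\to\infty$ and $l\le L$, then with probability tending to one $I_l$ contains $\theta$ and has length at most $C\varrho(n/2^l)$.

\noindent{\rm(ii)} Under $[\mathbb L2]$, for all large $n$,
\begin{equation}\label{unif}
\bP\big(|\widehat\theta_n-\theta|>C\sigma(\kappa_n)\big)\le e^{-h/100}.
\end{equation}
\end{theorem}

\begin{remark}\rm
The rule uses none of $Z,\sigma,B,\kappa_n$. The mean square bound holds even if the $T_{n,k}$ have no moments. When $a\le1/2$, it is enough that $h\ge300\log n$.
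\end{remark}

\begin{remark}\rm
Part (i) applies at once to any estimator with a theorem of the following form: $\sqrt k(T_{n,k}-\theta)\tod\mathcal N(\lambda\mu,v)$ whenever $k$ is intermediate and $\sqrt kA(n/k)\to\lambda\in\mathbb R$. We need $\mu\neq0$, $v>0$ and a negative second-order parameter. Chapter 3 of \cite{dHF} contains several such theorems.
\end{remark}

\begin{remark}\rm
For a stationary absolutely regular sequence with coefficients $\beta(\cdot)$, keep only the first half of each block and replace $m_l$ by $\lfloor m_l/2\rfloor$. The half-blocks of level $l$ are within total variation distance $2^{l+1}\beta(\lfloor m_l/2\rfloor)$ of independent ones \citep{Yu}. Each event $\mathcal E_l$ of the proof involves one level only. Hence \eqref{dev} and \eqref{unif} remain true after adding $4h\beta(\lfloor m_L/2\rfloor)$ to their right-hand sides.
\end{remark}

\section{\textbf{Application to the kernel estimator}}\label{sec3}

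\noindent Throughout this section $\mathbf G$ is fixed and, for some $c_2>0$,
\begin{equation}\label{G}
\oG(x)\sim c_2x^{-1/\gamma_2},\quad x\to\infty.
\end{equation}
This is weaker than the second-order condition on $\mathbf G$ in \cite{BMNb}. For $\bF$ we use two models. With $\mathbb U(t):=\bF^{\leftarrow}(1-1/t)$, the first is the second-order condition
\begin{equation}\label{so}
\lim_{t\to\infty}\frac{\mathbb U(tx)/\mathbb U(t)-x^{\gamma_1}}{\mathbf A(t)}=x^{\gamma_1}\frac{x^{\tau_1}-1}{\tau_1},\quad x>0,
\end{equation}
where $\tau_1<0$, $\mathbf A$ has constant sign and $|\mathbf A|$ is regularly varying with index $\tau_1$. Let $F$ be the df of the observed $X_i$, and put
\[
B(t):=\mathbf A\big(1/\oF(F^{\leftarrow}(1-1/t))\big)\int_0^1s^{-\tau_1}\K(s)\,ds.
\]
Then $|B|$ is regularly varying with index $-b$, where $b=q|\tau_1|$.

For the second model, fix $D>0$ and $0<\underline\gamma<\overline\gamma<\gamma_2$. For $\tau>0$, let $\mathcal F(\tau)$ be the class of continuous df's on $(0,\infty)$ such that
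\[
|\log\oF(x)+\gamma_1^{-1}\log x-c_0|\le Dx^{-\tau/\gamma_1},\quad x\ge1,
\]
for some $\gamma_1\in[\underline\gamma,\overline\gamma]$ and $|c_0|\le D$. For $\bF\in\mathcal F(\tau)$, put
\[
\psi_\tau(t):=t^{-q\tau/(1+2q\tau)},
\]
where $q$ depends on $\bF$ through $\gamma_1$.

We first need the limit theorem that serves as input. Let $\phi(s):=\int_s^1t^{-1}\K(t)dt-\K(s)$, and define $\sigma$ and $Z$ by
\[
\begin{array}{c|c|c}
&\sigma(k)&Z\\\hline
\gamma_1<\gamma_2&k^{-1/2}&\mathcal N\big(0,\ q\gamma_1^2\int_0^1\phi^2(s)s^{-r}ds\big)\\[3pt]
\gamma_1=\gamma_2&k^{-1/2}(\log k)^{3/2}&\mathcal N\big(0,\ \gamma_1^2\K(0)^2/48\big)\\[3pt]
\gamma_1>\gamma_2&k^{-q}\log k&q\gamma_1\K(0)S
\end{array}
\]
Here $S:=\lim_{t\to\infty}(q\sum_{\Gamma_i\le t}\Gamma_i^{q-1}-t^q)$, where the $\Gamma_i$ are the points of a unit Poisson process. The law of $S$ is stable with index $1/(1-q)\in(1,2)$, so it has a positive density on $\mathbb R$.

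\begin{theorem}\label{T2}
Assume \eqref{G}, and let $k\to\infty$, $k/n\to0$.

\noindent{\rm(i)} Under \eqref{so}, there are rv's $Z_n\tod Z$ such that
\begin{equation}\label{exp}
\gK(k)-\gamma_1=\sigma(k)\{Z_n+\op(1)\}+B(n/k)\{1+\op(1)\}.
\end{equation}
If $\gamma_1>\gamma_2$, then $Z_n$ does not depend on $k$, and \eqref{exp} holds for every random $k$ such that $k\to\infty$ and $k/n\to0$ in probability.

\noindent{\rm(ii)} Let $\bF\in\mathcal F(\tau)$ depend on $n$, with $\gamma_1$ convergent. Then \eqref{exp} holds with $\Op((k/n)^{q\tau})$ in place of its last term, the law of $Z$ being evaluated at the limit of $\gamma_1$.
\end{theorem}

For $\gamma_1<\gamma_2$, the asymptotic normality in (i) is due to \cite{BMNb}. We derive the variance directly. For $\K\equiv1$ it equals $q\gamma_1^2(1+r^2)/(1-r)^3$, as in \cite{BMNa}.

Let $\widehat\gamma_1^{\,*}$ be the output of Steps 1--5 when $T_{m,k}$ is \eqref{kernel} computed from $m$ recorded pairs.

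\begin{theorem}\label{T3}
Assume \eqref{h} and \eqref{G}.

\noindent{\rm(i)} Under \eqref{so}, for any $\gamma_1,\gamma_2>0$, all conclusions of Theorem \ref{T1}{\rm(i)} hold for $\widehat\gamma_1^{\,*}$. The oracle rate is
\[
\varrho(n)=\begin{cases}n^{-q|\tau_1|/(1+2q|\tau_1|)+o(1)},&\gamma_1\le\gamma_2,\\ n^{-q|\tau_1|/(1+|\tau_1|)+o(1)},&\gamma_1>\gamma_2.\end{cases}
\]
The mean squared error is $O(\varrho(n)^2)$ if $h\ge300\log n$.

\noindent{\rm(ii)} For every $\tau>0$ there is $C$ such that, for all large $n$,
\[
\sup_{\bF\in\mathcal F(\tau)}\bP\big(|\widehat\gamma_1^{\,*}-\gamma_1|>C\psi_\tau(n/h)\big)\le e^{-h/100}.
\]
\end{theorem}

The next theorem shows that these rates are sharp. In its first two parts, $\widetilde\gamma_n$ is an arbitrary estimator, which may use $\mathbf G$.

\begin{theorem}\label{T4}
Assume \eqref{G}.

\noindent{\rm(i)} For $0<\tau'<\tau''$ there is $c>0$ such that every $\widetilde\gamma_n$ satisfies
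\[
\liminf_{n\to\infty}\sup_{\tau'\le\tau\le\tau''}\ \sup_{\bF\in\mathcal F(\tau)}\bP\big(|\widetilde\gamma_n-\gamma_1|\ge c\,\psi_\tau(n/\log\log n)\big)\ge1/2.
\]

\noindent{\rm(ii)} For $\tau>0$ there are $c>0$ and a df $\bF_0$ satisfying \eqref{so} with the following property. If the mean squared error of $\widetilde\gamma_n$ at $\bF_0$ is $O(\varrho(n)^2)$, then
\[
\sup_{\bF\in\mathcal F(\tau)}\bP\big(|\widetilde\gamma_n-\gamma_1|\ge c\,\psi_\tau(n/\log n)\big)\to1.
\]

\noindent{\rm(iii)} Assume \eqref{so} and $\gamma_1>\gamma_2$. Let $k$ be random, possibly depending on $\bF$ and $\mathbf G$, with $k\to\infty$ and $k/n\to0$ in probability. Then
\[
\liminf_{n\to\infty}\bP\big(|\gK(k)-\gamma_1|\ge\varrho(n)/2\big)\ge\bP(Z\operatorname{sign}\mathbf A>1)>0.
\]
\end{theorem}

\begin{remark}\rm
With $h\asymp\log\log n$, one estimator attains the oracle rate at every df satisfying \eqref{so} and the adaptive minimax rate over the classes $\mathcal F(\tau)$. With $300\log n\le h=O(\log n)$, it attains the oracle order of mean squared error, together with the best uniform rate compatible with that property.
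\end{remark}

\begin{remark}\rm
The results concern rates, not efficiency constants, and they exclude $\tau_1=0$. Optimality among all estimators is claimed only for $\gamma_1<\gamma_2$. The numerical constants of the rule are chosen for the proof and are too conservative for small samples. We report no simulation.
\end{remark}

\section{\textbf{Proofs}}\label{sec4}

\subsection{Proof of Theorem \ref{T1}}
Throughout, $n$ is large. Put $B_{m,k}:=B(m/k)$ under $[\mathbb L1]$ and $B_{m,k}:=0$ under $[\mathbb L2]$. Write $\sigma_j:=\sigma(2^j)$ and $B_{lj}:=B_{m_l,2^j}$. By passing to subsequences, the convergence in $[\mathbb L1]$ holds along any sequence of pairs $(m,k)$ with $k\to\infty$ and $k=O(k^*(m))$.

Let $\widetilde Z$ be an independent copy of $Z$. The df's of $|Z|$ and $|Z-\widetilde Z|$ are continuous, so there are positive $z,d,R$ with
\begin{gather*}
\bP(|Z|\le z)=0.8,\qquad\bP(|Z-\widetilde Z|\le d)=0.2,\\
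\bP(|Z|>R/2)\le0.001,\qquad\bP(|Z-\widetilde Z|\le1/R)\le0.001.
\end{gather*}
Let $\widetilde T_{m,k}$ be an independent copy of $T_{m,k}$. Call the pair $(m,k)$ \emph{regular} if each of the events
\[
|T_{m,k}-\theta-B_{m,k}|\le z\sigma(k),\qquad d\sigma(k)\le|T_{m,k}-\widetilde T_{m,k}|\le R\sigma(k)
\]
has probability at least $3/4$. Along any sequence covered by the limit theorem, both probabilities have limits at least $0.798$, so the pairs are eventually regular. Call the cell $(l,j)$ \emph{good} if
\begin{equation}\label{good}
|c_{lj}-\theta-B_{lj}|\le z\sigma_j\quad\text{and}\quad d\sigma_j\le s_{lj}\le R\sigma_j.
\end{equation}
An interval that contains more than half of a list of numbers contains their median. By Hoeffding's inequality,
\begin{equation}\label{hoef}
\bP\big((l,j)\text{ is not good}\big)\le2e^{-2^l/8}\quad\text{if }(m_l,2^j)\text{ is regular}.
\end{equation}

\noindent\emph{Calibration.} Let $j^\circ\in(2L,\log_2n]$ be a non-random integer such that $(m_L,2^j)$ is regular for $L\le j\le j^\circ$. It is specified below in each case. Let $\mathcal E_L$ be the event that all these cells $(L,j)$ are good, and that
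\begin{itemize}
\item the $0.9$-quantile of the $|T^{(i)}_{LL}-\theta|/\sigma_L$ lies in $[z,R]$;
\item the $0.1$-quantile of the $|T^{(i)}_{LL}-\widetilde T^{(i)}_{LL}|/\sigma_L$ lies in $[1/R,d]$.
\end{itemize}
Since $h\to\infty$ and $h=n^{o(1)}$, either condition gives $(T_{m_L,h}-\theta)/\sigma_L\tod Z$. Each of the four quantile inequalities can therefore fail only if a frequency in $h$ independent trials deviates from its mean by at least $0.09$, in a given direction. By \eqref{hoef}, Hoeffding's inequality and \eqref{h},
\begin{equation}\label{top}
\bP(\mathcal E_L^c)\le2(\log_2n)e^{-h/8}+4e^{-h/62}\le e^{-h/100}.
\end{equation}
On $\mathcal E_L$ we have $|c_{L,2L}-\theta|\le z\sigma_{2L}+|B_{L,2L}|=o(\sigma_L)$. The $0.9$-quantile in Step 2 thus lies in $[z\sigma_L/2,2R\sigma_L]$. Consequently, on $\mathcal E_L$,
\begin{equation}\label{cal}
z/d\le\hl\le4R^2,\qquad z\sigma_j\le\hl s_{lj}\le4R^3\sigma_j\ \text{ for every good cell }(l,j).
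\end{equation}

\noindent\emph{Part (ii).} There is $\eta\in(0,1)$ such that, for large $n$, all pairs $(m_L,k)$ with $h\le k\le\eta\kappa_n$ are regular. Otherwise we could extract non-regular pairs with $k\to\infty$ and $k/\kappa_n\to0$, contrary to $[\mathbb L2]$. Take $j^\circ:=\lfloor\log_2(\eta\kappa_n)\rfloor$ and work on $\mathcal E_L$.

For $L\le j<j'\le j^\circ$, \eqref{good} and \eqref{cal} give $|c_{Lj'}-c_{Lj}|\le2z\sigma_j\le3\hl s_{Lj}$. Hence $\hj_L\ge j^\circ$, and by \eqref{test}
\[
|c_{L\hj_L}-\theta|\le3\hl s_{Lj^\circ}+z\sigma_{j^\circ}\le C\sigma(\kappa_n).
\]
Moreover $w_L\le R\sigma_{j^\circ-1}\le C\sigma(\kappa_n)\le n^{-a\epsilon+o(1)}$, while $s_{LL}\ge d\sigma(h)=n^{o(1)}$. Thus $\widehat b\ge a\epsilon/2$, and every point of $I_L$ is within $C\sigma(\kappa_n)$ of $\theta$. Step 5 selects a point of $I_L$, and projection on $[-n,n]$ cannot increase its error. Now \eqref{top} gives \eqref{unif}.\medskip

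\noindent\emph{Part (i).} Put $j_l^*:=\lfloor\log_2k^*(m_l)\rfloor$. By Lemma \ref{L1}, $|j_l^*-j_{l+1}^*|\le2$, and $j_l^*/\log_2n\to b/(a+b)$ uniformly in $l\le L$. By monotonicity, $|B_{lj_l^*}|\le\sigma_{j_l^*}$. By regular variation and monotonicity, we can fix an integer $J\ge1$ such that, for all large $n$ and all $l\le L$,
\begin{gather}
|B_{lj}|\le z\sigma_j\quad\text{for }j\le j_l^*-J,\label{small}\\
|B_{l,j_l^*+J}|>(12R^3+2z+1)\sigma_{j_l^*}.\label{large}
\end{gather}
By $[\mathbb L1]$ and a subsequence argument, all pairs $(m_l,2^j)$ with $l\le L$ and $L\le j\le j_l^*+J$ are regular for large $n$.

Define $\mathcal E_L$ with $j^\circ:=j_L^*+J$, and put $l_0:=2J+3$. For $l_0\le l<L$, let $\mathcal E_l$ be the event that all cells $(l,j)$ with $j_l^*-2l\le j\le j_l^*+J$ are good. This set of cells is not random, and \eqref{hoef} gives $\bP(\mathcal E_l^c)\le6le^{-2^l/8}$. With $\mathcal G_l:=\mathcal E_l\cap\dots\cap\mathcal E_L$, we obtain
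\begin{equation}\label{Gl}
\bP(\mathcal G_l^c)\le Ce^{-2^l/100},\qquad l_0\le l\le L.
\end{equation}
No independence between levels is used. We claim that on $\mathcal G_l$, with $C$ independent of $l$,
\begin{equation}\label{claim}
|\hj_l-j_l^*|\le J,\qquad|I_l|\le C\varrho(m_l),\qquad\theta\in I_l.
\end{equation}

The first assertion is proved by downward induction on $l$. We first check that $W_l$ contains $[j_l^*-J-1,j_l^*+J]$, and that all cells $(l,j)$ with $j\in W_l$ and $j\le j_l^*+J$ are good. For $l=L$ this is clear. For $l<L$, the induction hypothesis gives $|\hj_{l+1}-j_l^*|\le J+2$, and both properties follow from $l\ge2J+3$.

If $j,j'\in W_l$ and $j<j'\le j_l^*-J$, then \eqref{small} gives $|B_{lj'}-B_{lj}|\le|B_{lj'}|\le z\sigma_j$. So $|c_{lj'}-c_{lj}|\le3z\sigma_j\le3\hl s_{lj}$, and hence $\hj_l\ge j_l^*-J$. On the other hand, \eqref{good}, \eqref{large} and \eqref{cal} give
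\[
|c_{l,j_l^*+J}-c_{lj_l^*}|>12R^3\sigma_{j_l^*}\ge3\hl s_{lj_l^*}.
\]
Hence $\hj_l<j_l^*+J$, which completes the induction.

It follows that $d\sigma_{j_l^*+J}\le w_l\le R\sigma_{j_l^*-J-1}$, so that $w_l\asymp\varrho(m_l)$. Since $s_{LL}\asymp\sigma(h)=n^{o(1)}$, Lemma \ref{L1} shows that
\[
\widehat b=ab/(a+b)+o(1)\quad\text{uniformly on }\mathcal E_L.
\]
Together with \eqref{cal}, this proves the second assertion of \eqref{claim}.

For the third, fix $b'$ with $ab/(a+b)<b'<b$, so that $\widehat b\le b'$. Let $j<\hj_l$ attain the minimum that defines $w_l$. By \eqref{test}, \eqref{good} and \eqref{cal},
\[
|B_{l\hj_l}-B_{lj}|\le3\hl w_l+2z\sigma_j\le5\hl w_l.
\]
By regular variation and monotonicity, $|B_{lj}|\le2^{-b'}|B_{l\hj_l}|$. Since $(1-2^{-b'})^{-1}\le2(1+1/b')$, we get
\[
|c_{l\hj_l}-\theta|\le\hl w_l+10(1+1/b')\hl w_l\le12\hl(1+1/\widehat b)w_l.
\]
This proves \eqref{claim}.

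On $\mathcal G_l$, the intervals $I_l,\dots,I_L$ all contain $\theta$. Step 5 therefore selects a point of $I_l$, and $|\widehat\theta_n-\theta|\le C\varrho(m_l)$. Given $x\in[1,h]$, take the smallest $l\ge l_0$ with $2^l\ge x$. Then $m_l\ge2^{-l_0-2}n/x$, and \eqref{dev} follows from \eqref{Gl} and Lemma \ref{L1}. The statement on $I_{l_n}$ also follows from \eqref{Gl} and \eqref{claim}.

By \eqref{dev} and Lemma \ref{L1}, the ratio $\xi:=|\widehat\theta_n-\theta|/\varrho(n)$ satisfies $\bP(\xi>Cx^{a+1})\le Ce^{-x/100}$ for $1\le x\le h$. Hence $\xi=\Op(1)$ and $\bE\,\xi^2\mathbf 1(\xi\le Ch^{a+1})=O(1)$. The complementary event contributes $O(n^2e^{-h/100})$ to the mean squared error. If $h\ge200(1+a)\log n$, this is $O(n^{-2a})=O(\varrho(n)^2)$.

Finally, $|\hj_1-\hj_l|\le l^2$ by construction, and $|j_l^*-\log_2k^*(n)|\le l+3$ by Lemma \ref{L1}. Thus $|\log_2(\widehat k/k^*(n))|\le l^2+l+J+3$ on $\mathcal G_l$. Taking $l$ fixed and large in \eqref{Gl} gives tightness. On $\mathcal G_l$, $\widehat k$ is one of finitely many non-random sequences of order $k^*(n)$. Applying $[\mathbb L1]$ to each of them gives $T_{n,\widehat k}-\theta=\Op(\varrho(n))$.\hfill$\square$

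\subsection{Proof of Theorem \ref{T2}}
Put $Q(v):=\mathbb U(1/v)$. Under \eqref{so} with $\tau_1<0$, Theorem B.2.18 of \cite{dHF} gives
\begin{equation}\label{drees}
\sup_{0<s\le1}\Big|\frac{\log\{Q(sv)/Q(v)\}+\gamma_1\log s}{\mathbf A(1/v)}-\frac{s^{-\tau_1}-1}{\tau_1}\Big|\to0,\quad v\downarrow0.
\end{equation}
In both parts of the theorem we therefore have, for some constant $c_0$,
\begin{equation}\label{Q}
\log Q(v)=\gamma_1(c_0-\log v)+O(v^\tau),\quad v\downarrow0,
\end{equation}
where in part (i) $\tau$ is any number in $(0,|\tau_1|)$. In part (ii), \eqref{Q} is uniform over $\mathcal F(\tau)$, $p$ is bounded away from zero and $r$ is bounded away from one. So all estimates below are uniform.

Let $V_i:=\oF(X_i)$. Almost surely $X_i=Q(V_i)$, and then $X_i>x$ is equivalent to $V_i<\oF(x)$. By \eqref{G} and \eqref{Q}, the density of $V_i$ on $(0,1)$ satisfies
\begin{equation}\label{f}
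f(v)=p^{-1}\oG(Q(v))\sim c_3v^r,\quad v\downarrow0,
\end{equation}
with $c_3$ bounded away from zero and infinity. As $f$ is monotone and bounded, $f(v)\asymp v^r$ on $(0,1)$. Put
\begin{gather*}
\Lambda_n(v):=\sum_{V_i<v}\frac1{nC_n(X_i)},\qquad H_n:=1-e^{-\Lambda_n},\qquad e_n(v):=H_n(v)-v,\\
M_n(v):=\sum_{V_i<v}\frac1{n(1-V_i)f(V_i)}+\log(1-v).
\end{gather*}
Then $\oF_n=H_n\circ\oF$, and $M_n(v)$ is a centred sum of i.i.d.\ terms.

Define $v_k$ by $n\int_0^{v_k}f=k$, and let $v_*:=\oF(X_{n-k:n})$. By \eqref{f}, $v_k\sim\{k/(c_3qn)\}^q$. Now $\int_0^{v_*}f$ is the $(k+1)$th smallest of $n$ independent uniform rv's. Represent these order statistics by sums of exponential rv's and apply the strong law of large numbers. This gives $v_*/v_k\to1$ in probability, also for random intermediate $k$.

Let $\nu$ be the image of $dx/x$ under $\oF$. By \eqref{Q}, for small $u<v$,
\begin{equation}\label{nu}
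\nu((u,v])=\log\{Q(u)/Q(v)\}=\gamma_1\log(v/u)+O(v^\tau).
\end{equation}
In particular $\int_{(0,u]}v^\delta\nu(dv)=O(u^\delta)$ for $\delta>0$. We have
\[
\gK(k)=\int_{(0,v_*]}\Psi\Big(\frac{H_n(v)}{H_n(v_*)}\Big)\nu(dv),
\]
and we centre this at $g(v_*)$, where $g(u):=\int_{(0,u]}\Psi(v/u)\nu(dv)$.\medskip

\noindent\emph{The bias.} By Fubini's theorem, $g(u)=\int_0^1\Psi'(s)\log\{Q(su)/Q(u)\}ds$. Integration by parts gives
\[
-\int_0^1\Psi'(s)\log s\,ds=1,\qquad\int_0^1\Psi'(s)\frac{s^{-\tau_1}-1}{\tau_1}ds=\int_0^1s^{-\tau_1}\K(s)ds.
\]
By \eqref{Q}, $g(v_*)-\gamma_1=\Op((k/n)^{q\tau})$. Under \eqref{so}, it equals $B(n/k)\{1+\op(1)\}$, by \eqref{drees} and because $v_k=\oF(F^\leftarrow(1-k/n))$.\medskip

\noindent\emph{Linearization.} We have the identity
\[
\frac{H_n(v)}{H_n(v_*)}-\frac v{v_*}=\frac{e_n(v)-(v/v_*)e_n(v_*)}{H_n(v_*)}.
\]
In each case below we check that
\begin{equation}\label{sup}
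\sup_{v\le v_*}|e_n(v)|=\op(v_*).
\end{equation}
Since $\Psi'$ is Lipschitz, Taylor's formula then yields
\begin{equation}\label{lin}
\begin{split}
\gK(k)-g(v_*)={}&\frac1{v_*}\int_{(0,v_*]}\Psi'\Big(\frac v{v_*}\Big)\Big\{e_n(v)-\frac v{v_*}e_n(v_*)\Big\}\nu(dv)\\
&+\frac{\op(1)}{v_*}\Big\{\int_{(0,v_*]}|e_n|\,d\nu+|e_n(v_*)|\Big\}.
\end{split}
\end{equation}

\noindent\emph{The case $r\le1$.} For $v\le2v_k$, Lemma \ref{L2}(a) and (b) give
\[
\bE|M_n(v)|\le\begin{cases}Cn^{-1/2}v^{(1-r)/2},&r<1,\\ C\min\{v,(n^{-1}\log k)^{1/2}\},&r=1.\end{cases}
\]
For $r=1$, split the sum at $v_1\asymp n^{-1/2}$ to see this. Since $nv_k^{1+r}\asymp k$, \eqref{nu} implies
\[
\int_{(0,2v_k]}|M_n|\,d\nu+|M_n(v_k)|=\Op(v_k\sigma(k)).
\]
The remainder $\Delta_n$ of Lemma \ref{L2}(c) satisfies
\[
\int_{(0,2v_k]}\Delta_n\,d\nu+\Delta_n(2v_k)=\Op(n^{-1/2}v_k^{1-r/2})=\op(v_kk^{-1/2}).
\]
It follows that $e_n(sv_k)=\op(v_k)$ for each $s\in(0,2]$, and the monotonicity of $H_n$ gives \eqref{sup}. By Lemma \ref{L2}(b), the oscillation of $M_n$ between $v_k$ and $v_*$ is $\op(v_kk^{-1/2})$. By \eqref{nu}, the $\nu$-measure of that interval is $\op(1)$.

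We may thus replace $e_n$ by $M_n$ and $v_*$ by $v_k$ in \eqref{lin}, with a total error $\op(\sigma(k))$. Interchanging sum and integral, we obtain
\begin{gather*}
\gK(k)-g(v_*)=\sum_{i=1}^n(\zeta_i-\bE\zeta_i)+\op(\sigma(k)),\\
\zeta_i:=\frac{\phi_n(V_i/v_k)\mathbf 1(V_i<v_k)}{nv_k(1-V_i)f(V_i)},
\end{gather*}
where
\[
\phi_n(s):=\int_{(sv_k,v_k]}\Psi'(v/v_k)\nu(dv)-\int_{(0,v_k]}(v/v_k)\Psi'(v/v_k)\nu(dv).
\]
Both integrands have bounded variation. So \eqref{nu} and integration by parts give $\phi_n=\gamma_1\phi+o(1)$, uniformly on $(0,1)$. Moreover $\phi(s)=\K(0)\log(1/s)+O(1)$, and $nv_kf(sv_k)\sim(k/q)s^r$ uniformly on $(0,1)$. In particular $n\bE|\zeta_1|=O(1)$, so $n(\bE\zeta_1)^2=o(1/k)$.

If $r<1$, then $kn\bE\zeta_1^2\to q\gamma_1^2\int_0^1\phi^2(s)s^{-r}ds$. For small $\delta>0$,
\[
n\bE|\sqrt k\zeta_1|^{2+\delta}\le Ck^{-\delta/2}\int_0^1(1+|\log s|)^{2+\delta}s^{-r(1+\delta)}ds\to0.
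\]
Lyapunov's theorem gives the stated limit. This also proves part (ii).

If $r=1$, the terms with $V_i<k^{-1/2}v_k$ contribute $O(k^{-1/2}\log k)=o(\sigma(k))$ in $L^1$. The other terms are bounded by $Ck^{-1/2}\log k=o(\sigma(k))$. The variance of their sum is asymptotically equivalent to
\[
\frac{\gamma_1^2\K(0)^2}{2k}\int_{k^{-1/2}}^1\frac{(\log s)^2}s\,ds=\frac{\gamma_1^2\K(0)^2}{48}\sigma(k)^2.
\]
Lindeberg's theorem applies.\medskip

\noindent\emph{The case $r>1$.} Put $S_n:=M_n(1/2)/v_1$. Since $nv_1^{1+r}\asymp1$, Lemma \ref{L2}(b) gives
\begin{equation}\label{flat}
\bE\sup_{uv_1\le v\le1/2}|M_n(v)/v_1-S_n|\le Cu^{(1-r)/2},\quad1\le u\le1/(2v_1).
\end{equation}
By \eqref{f}, the points $(V_i/v_1)^{1/q}$ converge to a unit Poisson process. For fixed $u$, it follows that $M_n(uv_1)/v_1\tod q\sum_{\Gamma_i\le u^{1/q}}\Gamma_i^{q-1}-u$. Letting $u\to\infty$ and using \eqref{flat}, we get $S_n\tod S$.

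Let $k$ be random and intermediate, and put $t:=v_*/v_1=k^q\{1+\op(1)\}$. Choose non-random $u_n\to\infty$ and $\epsilon_n\to0$ so slowly that $u_n=\op(\log t)$ and $\bP(v_*\le\epsilon_n)\to1$. By Lemma \ref{L2}(c), $\Delta_n(\epsilon_n)=\Op(n^{-q}\epsilon_n^q)=\op(v_1)$. Together with \eqref{flat}, this gives
\[
e_n(v)=v_1\{S_n+\op(1)\}\quad\text{uniformly on }[u_nv_1,v_*].
\]
Since $H_n$ is monotone, \eqref{sup} follows. By Lemma \ref{L2}(a),
\[
\int_{(0,u_nv_1]}|e_n|\,d\nu=\Op(u_nv_1)=\op(v_1\log t).
\]
By \eqref{nu}, $\int_{(u_nv_1,v_*]}\Psi'(v/v_*)\nu(dv)=\gamma_1\K(0)\log(t/u_n)+\Op(1)$. Inserting these estimates in \eqref{lin}, we obtain
\[
\gK(k)-g(v_*)=\gamma_1\K(0)t^{-1}(\log t)\{S_n+\op(1)\}.
\]
This is \eqref{exp} with $Z_n:=q\gamma_1\K(0)S_n$.\hfill$\square$

\subsection{Proof of Theorem \ref{T3}}
Theorem \ref{T2}(i) gives $[\mathbb L1]$ with $a=\min(q,1/2)$ and $b=q|\tau_1|$. Part (i) follows from Theorem \ref{T1}(i) and Lemma \ref{L1}.

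Suppose that (ii) fails. Then there are increasing $n_i$ and df's $\bF^{(i)}\in\mathcal F(\tau)$ that violate the bound at $n=n_i$ with $C=i$. We may assume that their tail indices converge. Put $\kappa_n:=m_L^{2q\tau/(1+2q\tau)}$. If $k/\kappa_n\to0$, then $\sqrt k(k/m_L)^{q\tau}\to0$. So Theorem \ref{T2}(ii) gives $[\mathbb L2]$ along $(n_i)$, with $\sigma(k)=k^{-1/2}$. As $\sigma(\kappa_n)\asymp\psi_\tau(n/h)$, this contradicts \eqref{unif}.\hfill$\square$

\subsection{Proof of Theorem \ref{T4}}
Part (i) adapts to truncated data the argument of \cite{CK}. Part (ii) is a two-point argument as in \cite{L90} and \cite{BL}; for it, set $\tau'=\tau''=\tau$.

Fix $\gamma_0\in(\underline\gamma,\overline\gamma)$, and put $q_0:=\gamma_2/(\gamma_0+\gamma_2)$, $\tau_0:=2\tau''$ and $\eta:=D/4$. Let
\[
\oF_0(x):=x^{-1/\gamma_0}\exp\{\eta(x^{-\tau_0/\gamma_0}-1)\},\quad x\ge1.
\]
This df satisfies \eqref{so} with $\tau_1=-\tau_0$, and its oracle rate is $\varrho(n)\asymp n^{-q_0\tau_0/(1+2q_0\tau_0)}$. Let $\ell:=\log\log n$ in part (i) and $\ell:=\log n$ in part (ii). For $\tau\in[\tau',\tau'']$ and a small constant $\epsilon\le D\tau'/4$, put
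\[
v:=(\ell/n)^{q_0/(1+2q_0\tau)},\qquad\delta:=\epsilon v^\tau,\qquad\oF_\tau:=\oF_0\min(1,\oF_0/v)^\delta.
\]
The tail index of $\bF_\tau$ is $\gamma_\tau:=\gamma_0/(1+\delta)$. Since $\delta\log n\to0$, the rate attached to $\bF_\tau$ satisfies $\psi_\tau(n/\ell)\sim\delta/\epsilon$, uniformly in $\tau$.

With $c_0:=-(1+\delta)\eta-\delta\log v$, we have
\[
\log\oF_\tau(x)+\gamma_\tau^{-1}\log x-c_0=(1+\delta)\eta x^{-\tau_0/\gamma_0}-\delta\log_+(\oF_0(x)/v).
\]
Use $\log_+y\le y^{\tau(1+\delta)}/\tau$, $\oF_0(x)\le x^{-1/\gamma_0}$ and $v^{-\tau\delta}\to1$. For large $n$, the right-hand side is at most $(D/2+2\epsilon/\tau')x^{-\tau/\gamma_\tau}$ in absolute value, and $|c_0|\le D$. Hence $\bF_\tau\in\mathcal F(\tau)$.

Let $P_0$ and $P_\tau$ be the laws of one recorded pair, and let $V:=\oF_0(X)$. Then $dP_\tau/dP_0=(1+\omega)/(1+\bE_0\omega)$, where
\[
\omega:=\{(1+\delta)(V/v)^\delta-1\}\mathbf 1(V<v).
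\]
On $\{V<v\}$ we have $|\omega|\le\delta\{1+\log(v/V)\}$. By \eqref{f}, $\bE_0\omega^2\le C\delta^2v^{1/q_0}$. The chi-square divergence therefore satisfies
\begin{equation}\label{chi}
n\chi^2(P_\tau,P_0)\le C\epsilon^2\ell,
\end{equation}
with $C$ independent of $\epsilon$ and $\tau$.\medskip

\noindent\emph{Part (i).} As $\tau$ runs through $[\tau',\tau'']$, $\log(1/\delta)$ covers an interval of length of order $\log n$. We can thus choose $M\asymp\log n$ values of $\tau$ such that each $\delta$ is half the preceding one. The intervals with centres $\gamma_\tau$ and radii $\gamma_0\delta/8$ are disjoint. The Kullback--Leibler divergence is at most $\chi^2$. By Fano's inequality and \eqref{chi}, for one of these values the estimator misses its interval with probability at least
\[
1-\frac{C\epsilon^2\log\log n+\log2}{\log M}.
\]
This exceeds $1/2$ for small $\epsilon$ and large $n$.\medskip

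\noindent\emph{Part (ii).} On the event $\mathcal A:=\{|\widetilde\gamma_n-\gamma_\tau|<\gamma_0\delta/4\}$ we have $|\widetilde\gamma_n-\gamma_0|\ge\gamma_0\delta/4$. Since $\tau_0>\tau$, Markov's inequality gives $P_0^n(\mathcal A)=O(\varrho(n)^2/\delta^2)=O(n^{-\kappa})$, for some $\kappa>0$ independent of $\epsilon$. By the Cauchy--Schwarz inequality and \eqref{chi},
\[
P_\tau^n(\mathcal A)^2\le\{1+\chi^2(P_\tau,P_0)\}^nP_0^n(\mathcal A)=O(n^{C\epsilon^2-\kappa}).
\]
This tends to zero when $\epsilon$ is small.\medskip

\noindent\emph{Part (iii).} On the event $\{Z_n\operatorname{sign}\mathbf A>1\}$, the two main terms of \eqref{exp} have the same sign. The absolute error is then at least $\{1-\op(1)\}\{\sigma(k)+|B(n/k)|\}\ge\{1-\op(1)\}\varrho(n)$. The probability of this event tends to $\bP(Z\operatorname{sign}\mathbf A>1)$.\hfill$\square$

\section{\textbf{Appendix}}

\begin{lemma}\label{L1}
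As $t\to\infty$, $k^*(t)=t^{b/(a+b)+o(1)}$ and $\varrho(t)=t^{-ab/(a+b)+o(1)}$. For $x\ge1$ we have $k^*(t/x)\le k^*(t)\le xk^*(t/x)$. If moreover $t/x$ is large enough, then $\varrho(t)\le\varrho(t/x)\le2x^{a+1}\varrho(t)$.
\end{lemma}

\begin{proof}
The ratio $\sigma(k)/|B(t/k)|$ decreases in $k$ and equals one at $k^*(t)$. At $k=t^u$, $0<u<1$, it equals $t^{b(1-u)-au+o(1)}$, which gives the first two assertions. It is at least one at $k=k^*(t/x)$ and at most one at $k=xk^*(t/x)$, which gives the third. The last follows from the third and Potter's inequality for $\sigma$.
\end{proof}

\begin{lemma}\label{L2}
With the notation of the proof of Theorem \ref{T2}, let $0\le u<v\le1/2$ and $a=\min(q,1/2)$.

\noindent{\rm(a)} $\bE|e_n(v)|\le3v$ and $\bE|M_n(v)|\le4v$.

\noindent{\rm(b)} $\bE\sup_{u\le t\le v}|M_n(t)-M_n(u)|\le C\big(n^{-1}\int_u^vt^{-r}dt\big)^{1/2}$.

\noindent{\rm(c)} There is a non-decreasing process $\Delta_n\ge0$ with $\bE\Delta_n(v)\le Cn^{-a}v^{1-ra}$ such that, for every $\epsilon_n\to0$,
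\[
|e_n-M_n|\le\Delta_n+\op(1)|M_n|\quad\text{uniformly on }(0,\epsilon_n].
\]
\end{lemma}

\begin{proof}
We have $\bP(X_1\le x\le Y_1)=\bF(x)\oG(x)/p$. So, given $V_i=t$, the rv $N_i:=nC_n(X_i)$ is one plus a binomial rv with parameters $n-1$ and $y(t)/n$, where $y(t):=n(1-t)f(t)$. Writing $y=y(t)$, direct summation gives, conditionally,
\[
\bE N_i^{-1}\le\frac1y,\qquad\bE N_i^{-2}\le\bE\frac2{N_i(N_i+1)}\le\frac2{y^2},\qquad\bE(N_i-y)^2\le y+1.
\]
The first bound gives $\bE\Lambda_n(v)\le\Lambda(v):=-\log(1-v)\le2v$. Since $H_n\le\Lambda_n$, and the sum in $M_n(v)$ has mean $\Lambda(v)$, part (a) follows.

For (b), symmetrize the centred sum with independent signs. Given the $V_i$, the supremum is a maximum of partial sums of independent centred terms. By Doob's inequality, the expectation in (b) is at most $4\{n\int_u^vf(t)y(t)^{-2}dt\}^{1/2}$. Now use $f(t)\asymp t^r$.

For (c), put $\Delta_n(v):=\sum_{V_i<v}|N_i^{-1}-y(V_i)^{-1}|$. The bounds above and the Cauchy--Schwarz inequality give, conditionally,
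\[
\bE|y/N_i-1|\le\min\{2,\sqrt{2(y+1)}/y\}\le2y^{-a}.
\]
As $ra\le1-q<1$, we obtain $\bE\Delta_n(v)\le C\int_0^v(nt^r)^{-a}dt\le Cn^{-a}v^{1-ra}$. By definition, $|\Lambda_n-\Lambda-M_n|\le\Delta_n$. By the mean value theorem, $e_n=e^{-\Lambda}-e^{-\Lambda_n}$ is $\Lambda_n-\Lambda$ times a factor lying between $e^{-\max(\Lambda,\Lambda_n)}$ and $1$. Since $\bE\Lambda_n(\epsilon_n)\le2\epsilon_n$, this factor tends to one in probability, uniformly on $(0,\epsilon_n]$.
\end{proof}

\end{document}
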